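# Sharp Limits on Inter-event Times in Data-driven Event-triggered Control of Single-input Systems, With and Without Logarithmic Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the minimum inter-event time (MIET) of a data-driven event-triggered loop can be. The plant is an unstable, controllable, single-input linear system with generic spectrum. It is known from well-conditioned data whose noise is at most half of a small known bound $\varepsilon$. One static feedback with zero-order hold and one event-triggering mechanism (ETM) must give exponential input-to-state stability (ISS) for every plant consistent with the data.

For linear feedback, the best MIET over all gains and all ETMs is $H^{-1}\ln(1/\varepsilon)+O(1)$, where $H$ is the covering radius of an explicit set of real parts of eigenvalues. Its asymptotic advantage over periodic sampling is at most $\lceil n^2/2\rceil$, and this factor is attained in every dimension $n$.

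Passing the scalar control signal through a logarithmic quantizer of any coarseness changes the law. If the plant has a stable eigenvalue, every MIET becomes achievable at a fixed small $\varepsilon$. Otherwise $H$ is replaced by the smallest real part of an eigenvalue, and no static feedback gains more than a further constant. The ETMs constructed here read the exact state, and their ISS constants are finite but not estimated.

## I. Introduction

In a networked control loop, the input is refreshed only when a message arrives. Event-triggered control selects these instants from the state. Since hardware cannot transmit arbitrarily fast, a basic figure of merit is the MIET guaranteed over all initial states and disturbances. This quantity is fragile: for several standard ETMs, arbitrarily small disturbances reduce it to zero [6].

Several recent schemes design the gain and the ETM from noisy off-line data. De Persis, Postoyan and Tesi [2] gave data-based versions of the main triggering rules, with explicit positive MIETs. Dynamic ETMs were studied in [3], [4]. Xu, Sun, Wen and Duan [1] proposed a triggering function that is reset at each event, discussed how to lengthen its inter-event intervals, and extended the scheme to quantized transmission. For time-triggered sampling, [5] computes admissible intervals from data and observes numerically that they grow as the noise decreases.

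These are all lower bounds for particular designs. An obstruction valid for every triggering rule was recently found for an infinite-dimensional plant [7]. Limits on quantization density and data rate in terms of the unstable eigenvalues are also known [8], [9]. To our knowledge, the best MIET permitted by data of a given accuracy has not been determined.

This paper determines it, up to an additive constant, for generic unstable single-input plants and small noise. The contributions are as follows.

(i) For the held linear feedback used in [1], [2], no gain and no ETM can guarantee an MIET above $H^{-1}\ln(1/\varepsilon)+O(1)$, even if practical stability is accepted.

(ii) This bound is attained with exponential ISS. The constant $H$ depends on the gaps in the spectrum, whereas periodic sampling is governed by the sum of the unstable real parts.

(iii) A logarithmic quantizer can beat the bound. In [1], [15], quantization is an error that must be kept small. Here a quantizer of any coarseness, applied to the control signal, removes the limit entirely when the plant has a stable eigenvalue. When there is none, it attains the limit over all static feedback maps.

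Section II formulates the problem, and Section III states the law for linear feedback. Section IV compares it with existing schemes and with periodic sampling. Section V treats quantization, Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|d\|_{[0,t]}$ is the supremum of $\|d\|$ on $[0,t]$. The distance from a real number $\mu$ to a set $\mathcal R$ is $\operatorname{dist}(\mu,\mathcal R)$. The nearest integer to $a$ is $\lfloor a\rceil$, with ties rounded up. The letters $c,C$ denote positive constants that may change from line to line. Signals with jumps are right-continuous.

### B. Problem formulation

Consider

$$\dot x=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\tag{1}$$

where $A$ and $B$ are constant and unknown.

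**Assumption 1.** The pair $(A,B)$ is controllable. The eigenvalues of $A$ are simple, none lies on the imaginary axis, and at least one has positive real part. Two distinct eigenvalues have the same real part only if they are conjugate.

Almost every pair with $A$ not Hurwitz satisfies this assumption.

**Assumption 2.** The disturbance $d$ is piecewise continuous and bounded.

As in [1], [2], an off-line experiment supplies matrices of states, derivatives and inputs with

$$\mathcal X_1=A\mathcal X_0+B\mathcal U_0+\mathcal D_0,\tag{2}$$

where $\mathcal D_0$ is unknown. The designer knows that $\|\mathcal D_0\|\le\varepsilon$, which is the noise model of [1] with $\Delta=\varepsilon I$. The consistent plants form the set

$$\Sigma=\{(A',B'):\ \|\mathcal X_1-A'\mathcal X_0-B'\mathcal U_0\|\le\varepsilon\}.\tag{3}$$

**Assumption 3.** The matrix $[\mathcal X_0^T\ \ \mathcal U_0^T]^T$ has full row rank, with singular values in a fixed interval $[\underline z,\bar z]\subset(0,\infty)$. Moreover, $\|\mathcal D_0\|\le\varepsilon/2$.

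Some slack in the noise bound is needed, since otherwise $\Sigma$ can be a single point. Let $\mathcal B(r)$ be the set of pairs with $\|[A'-A\ \ B'-B]\|\le r$. By (2) and (3), $\Sigma$ is compact and

$$\mathcal B\big(\varepsilon/(2\bar z)\big)\subseteq\Sigma\subseteq\mathcal B\big(3\varepsilon/(2\underline z)\big).\tag{4}$$

The controller is a static map $\kappa:\mathbb R^n\to\mathbb R$ followed by a hold:

$$u(t)=u_k=\kappa(x(t_k)),\qquad t\in[t_k,t_{k+1}).\tag{5}$$

An ETM is any causal rule that generates a finite or infinite sequence $0=t_0<t_1<\cdots$. It may use the state history, the data, a clock and internal variables.

**Definition 1.** The map $\kappa$ *supports* $\tau>0$ if there are one ETM and constants $c_1,c_2,c_3>0$ such that, for every plant in $\Sigma$, every $x(0)$ and every $d$, all gaps satisfy $t_{k+1}-t_k\ge\tau$ and

$$\|x(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3\|d\|_{[0,t]}+c_4,\qquad t\ge0,\tag{6}$$

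with $c_4=0$. Allowing a constant $c_4>0$ gives the *practical* version.

The objective is to find the supremum of the supported values of $\tau$. This supremum depends only on $\Sigma$, and hence only on the data and $\varepsilon$.

## III. Main results

Let $\tau_{\rm lin}$ be the supremum of the values supported by linear maps $\kappa(x)=Kx$.

Let $\Lambda$ be the spectrum of $A$, and let $\sigma_1>\cdots>\sigma_p>0$ be its distinct positive real parts. The *mode* $\Lambda_j$ consists of the eigenvalues with real part $\sigma_j$, so it is one real eigenvalue or one conjugate pair. Let $\Lambda_s$ be the set of stable eigenvalues and, if it is nonempty, let $\sigma_s$ be their largest real part. Define

$$\mathcal R=\{\sigma_1\}\cup\{\sigma_j:\ \Lambda_j\text{ is a conjugate pair}\}\cup\{\sigma_s,\text{ if }|\Lambda_s|\ge2\},\tag{7}$$

$$H=\max_{0\le\mu\le\sigma_1}\operatorname{dist}(\mu,\mathcal R).\tag{8}$$

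Thus $H$ is the smallest radius for which the intervals centred on $\mathcal R$ cover $[0,\sigma_1]$.

**Theorem 1.** *Under Assumptions 1–3, there are $\varepsilon_0,C>0$, depending only on $A,B,\underline z,\bar z$, such that*

$$\left|\tau_{\rm lin}-\frac{\ln(1/\varepsilon)}{H}\right|\le C\qquad\text{for }0<\varepsilon\le\varepsilon_0.\tag{9}$$

*The upper bound remains valid if $c_4>0$ is allowed, only $d=0$ is considered, and the ETM is told which plant it controls.*

The proof is given in Appendix A.

**Remark 1.** (Why does a covering radius appear?) The proof can be read as follows. A trajectory that escapes at rate $\sigma_1$ must be slowed through every rate $\mu\in(0,\sigma_1)$. With gaps of at least $\tau$, passing $\mu$ requires a certain affine function of $K$ to be at most of order $\|K\|e^{-\operatorname{dist}(\mu,\mathcal R)\tau}$. The data determine that function only to order $\|K\|\varepsilon$. The rate farthest from $\mathcal R$ is therefore the bottleneck.

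**Remark 2.** (How is the bound attained?) The gain is explicit in modal coordinates, and it need not make $A+BK$ Hurwitz. One pair of events is assigned to each unstable mode, and its timing cancels that mode. A supervisor tries finitely many candidate models until the state halves. Transients can be very large, so the construction establishes what is possible and is not a tuning procedure.

**Remark 3.** (Which ideas are borrowed?) It is known that individually destabilizing sampling intervals can form a stabilizing sequence [11], and that event times carry information [10], [14]. The supervisor adapts the pre-routed switching of Fu and Barmish [12], together with a compactness argument familiar from switched systems [13]. The upper bound starts from a weighted estimate of the kind used for exponential dichotomies.

## IV. Comparisons

### A. Existing data-driven ETMs

In [1], [2], the gain is designed in continuous time and the ETM is added afterwards. The inter-event bound in [1] is $\bar f/(\beta\bar e^2+\bar f)$, where $\bar f$ is the reset value, $\beta$ is a design parameter, and $\bar e$ bounds the sampling error along the trajectory. This bound stays below one however accurate the data are.

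Theorem 1 shows that the achievable MIET is unbounded as $\varepsilon\to0$. It also limits every retuning or replacement of these mechanisms that keeps linear feedback and guarantees an MIET uniformly in the initial state. This includes mechanisms that leave an offset $c_4>0$. No stability theorem of [1] is used below.

### B. Periodic sampling

Let $\tau_{\rm per}$ be the supremum of the periods at which one linear gain stabilizes all of $\Sigma$. Put $E=\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda$.

**Proposition 1.** *Under Assumptions 1–3, as $\varepsilon\to0$,*

$$\tau_{\rm per}=(1+o(1))\frac{\ln(1/\varepsilon)}{E},\qquad \frac{\tau_{\rm lin}}{\tau_{\rm per}}\to\frac EH\le\left\lceil\frac{n^2}{2}\right\rceil.\tag{10}$$

*For every $n$, some plant attains equality.*

The proof is given in Appendix B. The first formula is a sampled-data form of the familiar limit set by the product of the unstable eigenvalues [8], and it serves only as a benchmark.

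## V. Extensions

Consider the logarithmic quantizer used in [1], with parameter $\theta>0$:

$$q(v)=\operatorname{sign}(v)\,e^{\theta\lfloor\ln|v|/\theta\rceil},\qquad q(0)=0.\tag{11}$$

Let $\tau_\theta$ be the supremum of the values supported by maps

$$\kappa(x)=q(Kx).\tag{12}$$

There are two differences from [1]. First, the quantizer acts on the scalar $Kx$. This agrees with the componentwise controller of [1] in coordinates whose first component is $Kx$, with gain $[1\ 0\ \cdots\ 0]$. Second, the ETM reads the state before quantization.

**Theorem 2.** *Let Assumptions 1–3 hold and fix any $\theta>0$. There are $\varepsilon_0,C>0$, depending only on $A,B,\underline z,\bar z,\theta$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $A$ has a stable eigenvalue, then one map (12) supports every $\tau>0$. In particular, $\tau_\theta=\infty$.*

*(ii) If $A$ has no stable eigenvalue, then*

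$$\left|\tau_\theta-\frac{\ln(1/\varepsilon)}{\sigma_p}\right|\le C.\tag{13}$$

*The upper bound in (13) holds for every map $\kappa:\mathbb R^n\to\mathbb R$, even if $c_4>0$ is allowed.*

The proof is given in Appendix C. In part (i), the ETM and the ISS constants depend on $\tau$.

**Remark 4.** (How can quantization help?) Before a long silence, the held input must almost exactly balance the unstable modes. A linear gain passes a relative error of order $\varepsilon$ into this balance. A quantized input is constant on each cell, so the ETM can wait until the state reaches the point that the input balances. The required precision then comes from the event time.

## VI. Examples

The table lists the coefficient of $\ln(1/\varepsilon)$ given by (9), (10) and (13). No simulation is involved.

| Spectrum of $A$ | $\mathcal R$ | Periodic, linear | Event-triggered, linear | Event-triggered, quantized |
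|---|---|---|---|---|
| $3,\ 2,\ 1$ | $\{3\}$ | $1/6$ | $1/3$ | $1$ |
| $3,\ 1\pm\mathrm i$ | $\{3,1\}$ | $1/5$ | $1$ | $1$ |
| $3,\ -1$ | $\{3\}$ | $1/3$ | $1/3$ | no limit |
| $3,\ -1,\ -2$ | $\{3,-1\}$ | $1/3$ | $1/2$ | no limit |

The last two rows show that adding a stable pole can raise the linear limit.

For the third row, take $\dot x_1=3(x_1-u)$, $\dot x_2=u-x_2$ and $\theta=\ln4$. Appendix C yields the map $\kappa(x)=q(1.9x_1+0.2x_2)$.

The ETM first lets $x_1$ grow to almost exactly a large level $u=\pm4^m$. An event then applies this $u$, which nearly balances $x_1$. A long time later, $x_2\approx u$ and $x_1$ has drifted to about $-u/4$. At that moment $Kx\approx-0.275u$, which is quantized to $-u/4$. The balance is restored at a quarter of the amplitude, and the process repeats.

## VII. Conclusions

For generic unstable single-input plants and accurate data, the best MIET under held linear feedback is $H^{-1}\ln(1/\varepsilon)+O(1)$. Logarithmic quantization of the control signal removes this limit when a stable mode is present, and otherwise attains the limit over all static feedback maps. Several inputs, componentwise quantization in prescribed coordinates, and prescribed ISS constants are not covered.

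## Appendix A. Proof of Theorem 1

### A. Modal coordinates

For small $\varepsilon$, every plant in $\Sigma$ satisfies Assumption 1 with the same pattern of modes, so the following applies to each of them. Take $d=0$.

For $\lambda\in\Lambda$, let $w_\lambda$ be the left eigenvector with $w_\lambda B=-\lambda$. Then $x_\lambda=w_\lambda x$ obeys $\dot x_\lambda=\lambda(x_\lambda-u)$. Write $K=\sum_{\lambda\in\Lambda}g_\lambda w_\lambda$. Every conjugate-symmetric family $(g_\lambda)$ defines a real gain. Let $\lambda_j=\sigma_j+\mathrm i\omega_j\in\Lambda_j$ with $\omega_j\ge0$.

Treat the hold as an extra mode $\Lambda_{p+1}=\{0\}$, with $\sigma_{p+1}=0$, and put

$$y_\lambda=x_\lambda-u,\qquad y_0=-u,\qquad g_0=1-\sum_{\lambda\in\Lambda}g_\lambda.$$

Unless stated otherwise, $\lambda$ now ranges over $\Lambda\cup\{0\}$. We have $Kx-u=\sum g_\lambda y_\lambda$. If $y$ starts from $y^0$ at time $0$ and $u$ jumps by $s_l$ at times $t_l\ge0$, then

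$$y_\lambda(t)=e^{\lambda t}\Big(y_\lambda^0-\sum_{t_l\le t}s_le^{-\lambda t_l}\Big).\tag{14}$$

For bounded $u$ and gaps bounded below, $x$ is bounded if and only if

$$y_\lambda^0=\sum_ls_le^{-\lambda t_l}\qquad\text{whenever }\operatorname{Re}\lambda>0.\tag{15}$$

In that case,

$$y_\lambda(t)=\sum_{t_l>t}s_le^{\lambda(t-t_l)}\qquad\text{whenever }\operatorname{Re}\lambda>0.\tag{16}$$

Set $F_0=1$ and $F_j=\sum_{\operatorname{Re}\lambda<\sigma_j}g_\lambda$ for $1\le j\le p+1$. Thus $F_{j-1}-F_j=\sum_{\lambda\in\Lambda_j}g_\lambda$. For $1\le j\le p$, define the real functions

$$G_j^+(h)=\sum_{\operatorname{Re}\lambda\ge\sigma_j}g_\lambda e^{-\lambda h},\qquad G_j^-(h)=-\sum_{\operatorname{Re}\lambda<\sigma_j}g_\lambda e^{\lambda h},\qquad D_j=F_j^2-G_j^+G_j^-.$$

Assume (15) and fix any $j\le p$. Use (16) for $\operatorname{Re}\lambda\ge\sigma_j$ and (14) for the other $\lambda$. The relation $u_k=Kx(t_k)$ is then equivalent to

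$$F_js_k=\sum_{l>k}G_j^+(t_l-t_k)s_l+\sum_{l<k}G_j^-(t_k-t_l)s_l+\sum_{\operatorname{Re}\lambda<\sigma_j}g_\lambda e^{\lambda t_k}y_\lambda^0.\tag{17}$$

It is also equivalent to

$$F_pu_k-F_{p+1}u_{k-1}=\sum_{l>k}G_p^+(t_l-t_k)s_l+\sum_{\lambda\in\Lambda_s}g_\lambda y_\lambda(t_k^-).\tag{18}$$

### B. Two lemmas

A *schedule* is a finite list $0=t_0<\cdots<t_m$, $m\ge1$, with gaps at least $\tau$. Starting from a pair $(x,u)$, the input $u$ is held until $t_1$ and is then updated by (5). The schedule is *successful* if, for $d=0$, the map $\kappa$ is continuous at $x(t_1),\ldots,x(t_{m-1})$ and $\|x(t_m)\|<1/2$.

**Lemma 1.** *Let $\kappa(x)=Kx$ or $\kappa(x)=q(Kx)$. If every plant in $\Sigma$ and every $(x,u)\in\mathbb R^n\times\kappa(\mathbb R^n)$ have a successful schedule, then $\kappa$ supports $\tau$.*

*Proof.* There are $a>1$ and $L$ with $\kappa(ax)=a\kappa(x)$ and $|\kappa(x)|\le L\|x\|$. The set

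$$\mathcal Z=\{(x,u):\ 1\le\|x\|\le a,\ u\in\kappa(\mathbb R^n),\ |u|\le La\}$$

is compact. For a successful schedule, the inequality $\|x(t_m)\|<1/2$ survives small changes of the plant and the pair, as well as small disturbances.

First cover $\mathcal Z$ for each plant, and then cover $\Sigma$. This gives finitely many sets $\Sigma_1,\ldots,\Sigma_J$ covering $\Sigma$, each with a finite table assigning schedules to the points of $\mathcal Z$. For some $\eta>0$, table $i$ gives $\|x(t_m)\|<1/2$ for all plants in $\Sigma_i$ and all disturbances bounded by $\eta$.

A *step of type $i$* starts at an event. It scales $(x,\kappa(x))$ into $\mathcal Z$ by a power of $a$ and runs the schedule from table $i$. If $x=0$, it waits for time $\tau$. Let $\bar d$ be the supremum of $\|d\|$ so far.

Steps have bounded duration. For some $\Gamma\ge1$, every step on every plant satisfies $\|x(t)\|\le\Gamma(\|x\|+\bar d)$, where $x$ is its initial state. On a plant in $\Sigma_i$, a step of type $i$ ends with norm at most $\|x\|/2+C\bar d$. Indeed, the table gives this when $\bar d\le\eta\|x\|/a$, and the growth bound gives it otherwise.

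Choose integers $r_i$ with $2^{-r_i}\Gamma^{r_1+\cdots+r_{i-1}}\le1/4$. An *episode* starting from $\xi$ runs $r_1$ steps of type 1, then $r_2$ steps of type 2, and so on. It stops when a step ends with norm at most $\|\xi\|/2$, or when the list is exhausted. The ETM repeats episodes.

Throughout an episode, $\|x(t)\|\le C(\|\xi\|+\bar d)$. If the norm is never halved, then at the end of the run of a correct type,

$$\|\xi\|/2<\|\xi\|/4+C\bar d,$$

so $\|\xi\|\le4C\bar d$. Hence every episode ends with norm at most $\max\{\|\xi\|/2,C'\bar d\}$. Since episodes have bounded duration, (6) follows with $c_4=0$. ∎

**Lemma 2.** *Fix a plant and let $\kappa(x)=Kx$. Suppose that $g_\lambda\ne0$ for $\operatorname{Re}\lambda\ge0$, that $F_1,\ldots,F_p\ne0$, and that $|F_{p+1}|<|F_p|$. Suppose also that each $D_j$ changes sign at some $\bar h_j>\tau$, and that $\bar\rho_j=F_j/G_j^+(\bar h_j)$ satisfies*

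$$1+\bar\rho_je^{-\lambda\bar h_j}\ne0\qquad\text{for all nonzero }\lambda\in\Lambda_j\cup\Lambda_{j+1}.\tag{19}$$

*Then every pair $(x,u)$ has a successful schedule.*

*Proof.* If $y_\lambda=0$ for all $\operatorname{Re}\lambda\ge0$, the state decays without events. Otherwise $\sum g_\lambda e^{\lambda h}y_\lambda\neq0$ for some $h\ge\tau$, so an event at time $h$ has a nonzero jump. If $y_{\lambda_1}$ was zero, this event makes it nonzero. We may therefore assume $y^0_{\lambda_1}\ne0$.

We construct $p$ pairs of events, followed by an infinite tail of period $N$, where $N$ is a large integer.

*The tail.* Number its events $k=1,2,\ldots$. Regard the input and the stable components of $y$ just after the last pair as data. Choose $\nu$ with $|F_{p+1}/F_p|<\nu<1$, and use the norm $\sup_k\nu^{-k}|u_k|$.

Apart from a data term, the left side of (18) is an invertible operator on $(u_k)_{k\ge1}$ that does not depend on $N$. By (14), the right side is linear in this sequence and the data, with norm tending to zero as $N\to\infty$. For large $N$, (18) therefore has a geometrically decaying solution. It depends linearly on the data, with a bound uniform in $N$.

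*The pairs.* Pair $j$ has jumps $a_j$ and $\rho_ja_j$ at times $T_j$ and $T_j+h_j$. Put $T_0=0$ and $a_0=1$. The unknowns are $\rho_j$, $h_j$ and

$$\zeta_j=(a_j/a_{j-1})\,e^{-\lambda_j(T_j-T_{j-1})}.$$

For a real mode, $\zeta_j$ is real and we set $T_j-T_{j-1}=N$. For a conjugate pair, $\zeta_j$ is complex and we set $T_j-T_{j-1}=(2\pi N-\arg\zeta_j)/\omega_j$, using a local branch of the argument. In both cases $a_j$ is real.

Let the unknowns range over a small compact set on which every $\zeta_j\ne0$. For real $\sigma$,

$$\frac{|a_j|e^{-\sigma T_j}}{|a_{j-1}|e^{-\sigma T_{j-1}}}=|\zeta_j|\,e^{(\sigma_j-\sigma)(T_j-T_{j-1})}.\tag{20}$$

As $N\to\infty$, this ratio tends to infinity if $\sigma<\sigma_j$ and to zero if $\sigma>\sigma_j$. The tail jumps are $O(|a_p|)$ and begin a time $N$ after the last pair. They therefore vanish in the limits below.

Impose (17), with index $j$, at both events of pair $j$, and divide by $a_j$. By (20), these equations converge uniformly to

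$$G_j^+(h_j)\rho_j-F_j=0,\qquad F_j\rho_j-G_j^-(h_j)=0.\tag{21}$$

Impose (15) for $\lambda_j$ and divide by $a_{j-1}e^{-\lambda_jT_{j-1}}$. This equation converges uniformly to

$$\zeta_j(1+\rho_je^{-\lambda_jh_j})=\begin{cases}y^0_{\lambda_1},&j=1,\\-(1+\rho_{j-1}e^{-\lambda_jh_{j-1}}),&j\ge2.\end{cases}\tag{22}$$

In the local coordinates $(\xi,h_j)$ with $\xi=G_j^+\rho_j-F_j$, the left sides of (21) are $\xi$ and $(D_j+F_j\xi)/G_j^+$. Since $D_j$ is analytic and changes sign, $(\bar\rho_j,\bar h_j)$ is an isolated zero of Brouwer degree $\pm1$. By (19), equation (22) is an invertible linear equation for $\zeta_j$ with a nonzero solution.

The limit system is triangular, so it has an isolated zero of degree $\pm1$. The exact equations are continuous in the unknowns, and hence have a solution near this zero for all large $N$. That solution is a closed-loop trajectory with gaps at least $\tau$ and $x(t)\to0$. Stopping at a late event gives a successful schedule. ∎

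### C. The upper bound

Suppose that, with gain $K$ and $d=0$, every plant in $\Sigma$ and every initial state admit an event sequence with gaps at least $\tau$ that satisfies (6). We may assume that $\tau$ exceeds any given constant depending on $(A,B)$.

*Step 1: two inequalities.* For the plant $(A,B)$, take a large $x(0)$ whose modal coordinates vanish outside $\Lambda_1$. Put $u_{-1}=0$, so that $s_0=u_0$ and $y_\lambda^0=0$ outside $\Lambda_1$. Since $x$ is bounded and

$$x_{\lambda_1}(t_k+\tau)=e^{\lambda_1\tau}x_{\lambda_1}(t_k)+(1-e^{\lambda_1\tau})u_k,$$

the number $U=\sup_k|u_k|$ is finite. By (15), $U\ge c\|x(0)\|$.

Let $\sigma_{j+1}+1/\tau\le\mu\le\sigma_j-1/\tau$. Multiply (17) by $e^{-\mu t_k}$ and take the supremum over $k$. Dividing by $\sup_l|s_l|e^{-\mu t_l}\in(0,\infty)$ and summing geometric series gives

$$|F_j|\le2\sum_\lambda|g_\lambda|e^{-|\operatorname{Re}\lambda-\mu|\tau}.\tag{23}$$

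If there is a last event, then (16) shows that its input equals $x_{\lambda_1}(t)$ from then on. This input is at most $Cc_4$ in modulus, which is less than $U$ for large $x(0)$. In every case, the supremum of $|u_{k-1}|$ over all events is therefore $U$. Now (18) yields

$$|F_{p+1}|\le|F_p|+4\sum_{\lambda\in\Lambda}|g_\lambda|e^{-|\operatorname{Re}\lambda|\tau}.\tag{24}$$

*Step 2: eliminating the modes outside $\mathcal R$.* Let $\Lambda'=\Lambda\setminus\Lambda_s$ if $|\Lambda_s|=1$, and $\Lambda'=\Lambda$ otherwise. We have $g_0=F_p-F_{p+1}$. A lone stable eigenvalue has coefficient $F_{p+1}$, so its term in (24) can be absorbed on the left. Hence every coefficient outside $\Lambda'$ has modulus at most

$$C\Big(|F_p|+\sum_{\lambda\in\Lambda'}|g_\lambda|e^{-|\operatorname{Re}\lambda|\tau}\Big).$$

These coefficients carry weights at most $e^{-\mu\tau}$ in (23). Since $|\operatorname{Re}\lambda|+\mu\ge|\operatorname{Re}\lambda-\mu|$, we obtain

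$$|F_j|\le C\Big(|F_p|e^{-\mu\tau}+\sum_{\lambda\in\Lambda'}|g_\lambda|e^{-|\operatorname{Re}\lambda-\mu|\tau}\Big).$$

If $\lambda=\sigma_i$ is a real eigenvalue with $2\le i\le p$, then $|g_\lambda|\le|F_{i-1}|+|F_i|$. Every other $\lambda\in\Lambda'$ satisfies $|\operatorname{Re}\lambda-\mu|\ge\operatorname{dist}(\mu,\mathcal R)$ and $|g_\lambda|\le C\|K\|$. Thus, for some $C_0\ge1$,

$$|F_j|\le C_0\max\Big\{\|K\|e^{-\operatorname{dist}(\mu,\mathcal R)\tau},\ \max_{1\le i\le p}\ \max_{\sigma\in\{\sigma_i,\sigma_{i+1}\}}|F_i|e^{-|\sigma-\mu|\tau}\Big\}.\tag{25}$$

Let $H_j$ be the maximum of $\operatorname{dist}(\cdot,\mathcal R)$ on $[\sigma_{j+1},\sigma_j]$. We claim that

$$|F_j|\le C\|K\|e^{-H_j\tau},\qquad1\le j\le p.\tag{26}$$

Treat the nonzero $F_j$ in order of decreasing modulus. Put $b=1+\ln C_0$. Choose $\mu\in[\sigma_{j+1}+b/\tau,\sigma_j-b/\tau]$ with $\operatorname{dist}(\mu,\mathcal R)\ge H_j-b/\tau$.

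If the first term attains the maximum in (25), then (26) follows. Otherwise some $(i,\sigma)$ attains it, and $|F_j|\le C_0e^{-b}|F_i|<|F_i|$. So (26) is already known for $i$. It follows for $j$ because

$$H_i+|\sigma-\mu|\ge\operatorname{dist}(\sigma,\mathcal R)+|\sigma-\mu|\ge\operatorname{dist}(\mu,\mathcal R).$$

The constant is enlarged at most $p$ times, which proves the claim.

*Step 3: two consistent plants.* Choose $j$ with $H_j=H$. Let $v$ be the real vector with $w_\lambda v=1$ for $\operatorname{Re}\lambda\ge\sigma_j$ and $w_\lambda v=0$ otherwise. Then $F_j=1-Kv$, and (26) implies $K\ne0$. Put

$$V=I+c\varepsilon\frac{K^Tv^T}{\|K\|\|v\|}.$$

By (4), $(VAV^{-1},VB)\in\Sigma$ for a small fixed $c$. This plant with gain $K$ is similar to $(A,B)$ with gain $KV$, so (26) applies to $KV$ as well. Subtracting gives

$$c\varepsilon\|K\|\|v\|=|KVv-Kv|\le C\|K\|e^{-H\tau}.$$

Therefore $\tau\le H^{-1}\ln(1/\varepsilon)+C$.

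### D. The lower bound

We construct one gain that satisfies Lemma 2 for every plant in $\Sigma$.

*Step 1: the gain.* Let $\sigma_{j_*}$ be the smallest positive element of $\mathcal R$. There are two cases.

- **Case I:** $\sigma_{j_*}\le H$. Call the indices $j_*,\ldots,p$ *terminal*.
- **Case II:** $\sigma_{j_*}>H$. No index is terminal. Taking $\mu=0$ in (8) shows that $\sigma_s\in\mathcal R$ and $|\sigma_s|\le H$.

Let $\alpha_j$ be the smallest element of $\mathcal R$ with $\alpha_j\ge\sigma_j$. For nonterminal $j$, let $\beta_j$ be the largest element of $\mathcal R$ below $\sigma_j$. Their midpoint lies in $[0,\sigma_1]$, so $\alpha_j-\beta_j\le2H$.

For terminal $j$, put $f_j=-2^{p-j}$. For nonterminal $j$, choose $f_j>0$ subject to the following rule. If $j\ge2$ and $\Lambda_j$ is real, then $f_{j-1}-f_j$ is negative when $\alpha_j-\sigma_j\le H$ and positive otherwise. Starting from $p+1$ and moving by $\pm1$ achieves this.

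Fix $\eta>0$ with $\omega\eta\le\pi/4$ for every positive imaginary part $\omega$ in $\Lambda$. Prescribe the coefficients for $(A,B)$ as follows, with $M$ a large constant.

- Set $F_j=M\varepsilon f_j$ for $1\le j\le p$. This fixes the real parts of the unstable coefficients.
- For each unstable conjugate pair, set $\operatorname{Im}g_{\lambda_j}=1/\sin(\omega_j\eta)$.
- In Case I, set all stable coefficients to zero.
- In Case II, if $\sigma_s+\mathrm i\omega\in\Lambda$ with $\omega>0$, give it the coefficient $\mathrm i/\sin(\omega\eta)$. If instead $\sigma_s\in\Lambda$, give it the coefficient $-1$, and give another stable real eigenvalue or conjugate pair real coefficients summing to $1$. Extend by conjugation and set the other stable coefficients to zero.

Then $F_{p+1}=0$, and $K$ is bounded independently of $M$ once $\varepsilon$ is small. By (4), passing to any plant in $\Sigma$ changes each eigenvalue and coefficient by at most $C\varepsilon$, with $C$ independent of $M$.

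Fix $M$ so large that the nonzero quantities of order $M\varepsilon$ above, including $g_0$, change by at most ten percent, and that $|F_{p+1}|<|F_p|$. The first hypotheses of Lemma 2 then hold throughout $\Sigma$.

*Step 2: a point where $D_j<0$.* By almost periodicity, the set of $h_0$ for which all $e^{\mathrm i\omega h_0}$ lie within a fixed small distance of $1$ has bounded gaps. Given a large constant $b$, choose such an $h_0$ with

$$h_+:=h_0+\eta\le\frac{\ln(1/\varepsilon)-b}{H},$$

and with $h_+$ within a bounded distance of the right side. Put $\tau=h_0-\eta$ and $W=[\tau,h_+]$. On $W$ we have $\varepsilon e^{Hh}\le e^{-b}$. Also, changing the plant within $\Sigma$ multiplies each $e^{\lambda h}$, $h\in W$, by $1+o(1)$ as $\varepsilon\to0$. Fix any plant in $\Sigma$.

A pair $\sigma\pm\mathrm i\omega$ with coefficients $a\pm\mathrm ia'$ contributes

$$2e^{-\sigma h}(a\cos\omega h+a'\sin\omega h)\ \text{ to }G_j^+,\qquad\text{or}\qquad2e^{\sigma h}(a'\sin\omega h-a\cos\omega h)\ \text{ to }G_j^-.$$

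For the pairs assigned an imaginary part above, this contribution is positive at $h_+$ and negative at $\tau$. At both points its size is comparable to the exponential factor.

At $h_+$, the only negative terms of $G_j^+$ come from real modes $i\le j$ with $\alpha_i-\sigma_i\le H$. Each has modulus at most $C\varepsilon e^{-\sigma_ih_+}\le Ce^{-b}e^{-\alpha_jh_+}$. For large $b$, therefore,

$$G_j^+(h_+)\ge ce^{-\alpha_jh_+}.\tag{27}$$

Let $j$ be nonterminal. Apart from stable terms of order $o(e^{\beta_jh_+})$, the negative terms of $G_j^-(h_+)$ come from real modes $i>j$ with $\sigma_i-\beta_i\le H$, and from the hold in Case II. Each has modulus at most $Ce^{-b}e^{\beta_jh_+}$. Hence $G_j^-(h_+)\ge ce^{\beta_jh_+}$, and for large $b$,

$$G_j^+(h_+)G_j^-(h_+)\ge ce^{-2Hh_+}\ge ce^{2b}\varepsilon^2>F_j^2.$$

Let $j$ be terminal. All coefficients in $G_j^-$ are $O(\varepsilon)$, and $g_{\sigma_{j+1}}\le-c\varepsilon$. Using the eigenvalues of the fixed plant, we have, uniformly for $h\ge\tau$,

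$$G_j^-(h)=(1+o(1))\,|g_{\sigma_{j+1}}|\,e^{\sigma_{j+1}h}.\tag{28}$$

Since $\alpha_j\le H$, (27) gives $G_j^+(h_+)G_j^-(h_+)\ge ce^b\varepsilon^2>F_j^2$ for large $b$.

In both cases, $D_j(h_+)<0$ and $G_j^\pm(h_+)>0$.

*Step 3: the sign change.* Suppose first that $\Lambda_j$ or $\Lambda_{j+1}$ is a conjugate pair. That pair dominates $G_j^+$ or $G_j^-$, respectively, at both ends of $W$. This function therefore vanishes inside $W$, and there $D_j=F_j^2>0$. Put $\bar h_j=\sup\{h\in W:D_j(h)>0\}$.

If both modes are real, put $\bar h_j=\inf\{h>h_+:D_j(h)>0\}$. This is finite because $G_j^+G_j^-\to0$ as $h\to\infty$.

In either case $\bar h_j>\tau$, and the analytic function $D_j$ changes sign there. Between $\bar h_j$ and $h_+$ we have $G_j^+G_j^-\ge F_j^2$, so $G_j^\pm(\bar h_j)>0$.

It remains to check (19). For nonterminal $j$, we have $\bar\rho_j>0$. Moreover $\operatorname{Re}e^{-\lambda\bar h_j}>0$, because either $\lambda$ is real or $\bar h_j\in W$. So (19) holds.

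For terminal $j$, use $\bar\rho_j=G_j^-(\bar h_j)/F_j$ and (28). If $j<p$, the prescribed value of $g_{\sigma_{j+1}}/F_j$ is $1/2$, so $|\bar\rho_j|<e^{\sigma_{j+1}\bar h_j}$. If $j=p$, then $|\bar\rho_p|<2<e^{\sigma_p\bar h_p}$. Thus $|\bar\rho_je^{-\lambda\bar h_j}|<1$ for every $\lambda$ in (19).

By Lemmas 1 and 2, $K$ supports $\tau=H^{-1}\ln(1/\varepsilon)-O(1)$. This proves Theorem 1. ∎

## Appendix B. Proof of Proposition 1

At period $h$, the transition matrix $\Phi$ satisfies

$$\det(I-\Phi)=\det(I-e^{Ah})(1+KA^{-1}B).$$

If $\Phi$ is Schur, the left side has modulus at most $2^n$. Hence $|1+KA^{-1}B|\le Ce^{-Eh}$ for $h\ge1$. By (4), the same holds with $B$ replaced by $(1+c\varepsilon)B$. Eliminating $KA^{-1}B$ gives $\varepsilon\le Ce^{-Eh}$.

Conversely, choose a large $h$ with all $|\sin\omega h|$ bounded away from zero, where $\omega$ ranges over the positive imaginary parts. Such values have bounded gaps. Put $z_\lambda=e^{\lambda h}$. With indices in $\Lambda$,

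$$\det(zI-\Phi)=\prod_\lambda(z-z_\lambda)+\sum_\lambda g_\lambda(z_\lambda-1)\prod_{\nu\ne\lambda}(z-z_\nu).$$

Let $n_u$ be the number of unstable eigenvalues. Take $g_\lambda=0$ on $\Lambda_s$, and otherwise take

$$g_\lambda=\frac{z_\lambda^{n_u}}{(z_\lambda-1)\prod_{\nu\ne\lambda,\ \operatorname{Re}\nu>0}(z_\lambda-z_\nu)}.$$

These coefficients are bounded. The polynomial becomes $z^{n_u}\prod_{\lambda\in\Lambda_s}(z-z_\lambda)$, which tends to $z^n$. Each $z_\lambda$ occurs at most once in each monomial, so the coefficients vary by $O(\varepsilon he^{Eh})$ over $\Sigma$. Thus some period $h=E^{-1}(\ln(1/\varepsilon)-\ln\ln(1/\varepsilon))-O(1)$ stabilizes all of $\Sigma$. With Theorem 1, this proves both limits in (10).

To bound $E/H$, list the real parts of all eigenvalues as $r_1\le\cdots\le r_n$. Let $r_i>0$. Each element of $\mathcal R$ below $r_i$ accounts for at least two earlier eigenvalues, so there are at most $\lfloor(i-1)/2\rfloor$ such elements. Their intervals of radius $H$ must cover $[0,r_i-H)$. Therefore

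$$r_i\le\big(2\lfloor(i-1)/2\rfloor+1\big)H,$$

and summing gives $E\le\lceil n^2/2\rceil H$.

Equality holds, with $H=1$, for the eigenvalues $(2l-1)\pm\mathrm i$, $1\le l\le\lfloor n/2\rfloor$, together with the real eigenvalue $n$ when $n$ is odd. ∎

## Appendix C. Proof of Theorem 2

### A. The upper bound in (ii)

Let any map $\kappa$ support $\tau$, possibly with $c_4>0$. We may assume that $\tau$ is large. Take $d=0$ and a large $x(0)$. As in Appendix A-C, $U=\sup_k|u_k|$ satisfies $c\|x(0)\|\le U<\infty$.

Choose $k$ with $|u_k|>U/2$ and put $\xi=x(t_k)$. By (16), $|y_\lambda(t_k)|\le Ce^{-\sigma_p\tau}|u_k|$ for all $\lambda\in\Lambda$. Since $w_\lambda(A\xi+Bu_k)=\lambda y_\lambda(t_k)$, we get

$$\|A\xi+Bu_k\|\le Ce^{-\sigma_p\tau}|u_k|,\qquad\|\xi\|\ge c|u_k|>c_4.$$

Put $B'=B-(A\xi+Bu_k)/u_k$. Because $\kappa(\xi)=u_k$, the plant $(A,B')$ started at $\xi$ stays there under every event sequence. This violates (6), so $(A,B')\notin\Sigma$. By (4), $\varepsilon\le Ce^{-\sigma_p\tau}$.

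### B. The gain

Let $\mathcal I=(e^{-\theta/2},e^{\theta/2})$, and call the numbers $\pm e^{m\theta}$, $m\in\mathbb Z$, *levels*. If $u$ is a level and $Kx/u\in\mathcal I$, then $\kappa$ equals $u$ near $x$.

Put $S_j=1-F_j$ for $0\le j\le p$. For $(A,B)$, choose real coefficients $g_\lambda$ with $1<S_1<\cdots<S_p$. Here $S_1,\ldots,S_{p-1}$ are fixed numbers in $\mathcal I$, and the rest are chosen as follows.

- In case (i), take $S_p=e^{\theta/2}-\eta$ and $F_{p+1}=2\eta$, with a small fixed $\eta>0$.
- In case (ii), take $S_p=e^{\theta/2}+M\varepsilon$, with a large fixed $M$.

For small $\varepsilon$, every plant in $\Sigma$ then has nonzero unstable coefficients and satisfies

$$S_p+F_{p+1}\in e^\theta\mathcal I.\tag{29}$$

In case (i), it also satisfies

$$S_p\in\mathcal I,\qquad S_p-e^\theta F_{p+1}\in\mathcal I,\tag{30}$$

and we let $\tau>0$ be arbitrary.

In case (ii), choose $\tau$ within a bounded distance below $(\ln(1/\varepsilon)-b)/\sigma_p$. If $\omega_p>0$, make it a multiple of $2\pi/\omega_p$. For a large constant $b$, every plant in $\Sigma$ satisfies

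$$\sum_{\lambda\in\Lambda}g_\lambda(1-e^{-\lambda\tau})=S_p-(1+o(1))(S_p-S_{p-1})e^{-\sigma_p\tau}\in\mathcal I.\tag{31}$$

Fix a plant in $\Sigma$. By Lemma 1, it suffices to find a successful schedule for each pair $(x,u)$, where $u$ is a level or zero.

### C. Cancelling one mode

Put $z_j=1$, except that $z_p=1-e^{-\lambda_p\tau}$ in case (ii). In that case $z_p\to1$ as $\varepsilon\to0$. Define

$$\mathcal O_j=\{z\in\mathbb C:\ S_{j-1}+|\Lambda_j|\operatorname{Re}(g_{\lambda_j}z)\in\mathcal I\}.$$

**Lemma 3.** *For small $\varepsilon$, every $Y\ne0$, real if $\lambda_j$ is real, has a representation*

$$Y=\zeta_1+\cdots+\zeta_{r-1}+z_j\zeta_r,\qquad\zeta_l\in\{\pm e^{\lambda_jt}:t\in\mathbb R\},\tag{32}$$

*in which $(Y-\zeta_1-\cdots-\zeta_{l-1})/\zeta_l\in\mathcal O_j$ for $l<r$. If $\lambda_j$ is not real, the last two summands are linearly independent over $\mathbb R$.*

*Proof.* For real $\lambda_j$, take $r=1$. Otherwise write $\lambda_j=\lambda=\sigma+\mathrm i\omega$ and define

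$$\varphi(z)=\arg z-(\omega/\sigma)\ln|z|\pmod{2\pi}.$$

This is a homomorphism on $\mathbb C\setminus\{0\}$ whose kernel is the spiral $e^{\lambda\mathbb R}$. Near $w=0$,

$$\varphi(1+w)=\operatorname{Im}w-(\omega/\sigma)\operatorname{Re}w+O(|w|^2).\tag{33}$$

By the choice of gain, there is $\delta_0>0$ such that any fixed compact subset of the strip $1-\delta_0\le\operatorname{Re}z<1$ lies in $\mathcal O_j$ for small $\varepsilon$. Consequently $\mathcal O_j$ contains the whole line through $1-\delta_0$ with direction $\mathrm i\bar g_\lambda$. This line is within an angle $O(\varepsilon)$ of the vertical.

The linear part of (33) changes sign across the ray through $-\lambda$, which lies in the open third quadrant. Choose a compact arc $\mathcal A$ of the spiral, in that quadrant and close to $0$, that crosses this ray. We can arrange that $1+\mathcal A$ lies inside the strip and that $\varphi(1+w)$ has opposite signs at the ends of $\mathcal A$. For small $\varepsilon$, these properties hold for $z_j\mathcal A$ and for all plants in $\Sigma$. Hence $\varphi(1+z_j\mathcal A)$ contains an interval $(-\delta,\delta)$.

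Suppose that $\varphi(Y)\in(-\delta,\delta)$. Choose $w\in\mathcal A$ with $\varphi(1+z_jw)=\varphi(Y)$. Then $\zeta=Y/(1+z_jw)$ lies on the spiral, and $Y=\zeta+z_j(\zeta w)$ is the required representation. Its summands are independent because $z_jw$ is not real.

For general $Y$, use the upper half of the line found above. For a fixed $C$ and all large $R$, the function $\varphi$ takes every value on the part where $R\le|z|\le CR$. Choose $z$ there with $\varphi(z)=\varphi(Y)$. Then $\zeta=Y/z$ lies on the spiral and $Y/\zeta\in\mathcal O_j$.

Replacing $Y$ by $Y-\zeta$ advances $\varphi(Y)$ by $\varphi(1-1/z)$. By (33), this increment lies in $[c/R,C/R]$. If $C/R<\delta$, finitely many repetitions bring $\varphi(Y)$ into $(-\delta,\delta)$, and the previous case finishes the representation. ∎

### D. The schedule

*Preparation.* We first arrange that $y_{\lambda_1}\ne0$. Suppose that it is zero, and hold $u$.

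- If another unstable $y_\lambda$ is nonzero, then $Kx(t)$ is unbounded.
- If all unstable $y_\lambda$ vanish and $u\ne0$, then $Kx(t)/u\to S_p+F_{p+1}$, which lies in $e^\theta\mathcal I$ by (29).
- If they all vanish and $u=0$, then $x(t)\to0$, and waiting is successful.

In the first two cases, there is a time $t\ge\tau$ at which $\kappa$ is continuous at $x(t)$ and differs from $u$. An event there makes $y_{\lambda_1}$ nonzero. Restart the clock at that event.

*Construction.* Apply Lemma 3 with $Y_1=y^0_{\lambda_1}$, and with $Y_j=-1$ for $j\ge2$. Write the resulting terms as $\zeta_{j,l}=\chi_{j,l}e^{-\lambda_j\bar t_{j,l}}$, with $\chi_{j,l}=\pm1$.

Put $\Delta_j=N\theta/\sigma_j$. By simultaneous Dirichlet approximation, we can let the integer $N$ tend to infinity along a sequence for which $e^{\mathrm i\omega_j\Delta_j}\to1$ for all $j$.

Use $p$ consecutive groups of events, with one event for each term of (32). Let $T_j$ and $a_j$ be the time and the new input of the last event in group $j$, and put $T_0=0$, $a_0=1$. Event $l$ of group $j$ has

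$$\text{time }\ T_{j-1}+l\Delta_j+t_{j,l},\qquad\text{new input }\ \chi_{j,l}\,a_{j-1}e^{lN\theta},$$

where $t_{j,l}$ is an unknown near $\bar t_{j,l}$. All these inputs are levels. Complete the sequence as follows.

- In case (i), apply the inputs $(-e^{-\theta})^ma_p$ at the times $T_p+mN$, $m\ge1$.
- In case (ii), set the input to zero at time $T_p+\tau$.

Along the groups, consecutive inputs grow in modulus by the factor $e^{N\theta}$, so $s_k/u_k\to1$. On arrival at an event of group $j$, the quantity $|u_k|e^{-\sigma t_k}$ is multiplied by a factor comparable to

$$e^{N\theta(1-\sigma/\sigma_j)}.\tag{34}$$

Here the initial data count as a term of size one at time zero. For $\sigma=\sigma_i$, the factor tends to infinity before group $i$, is of order one in group $i$, and tends to zero afterwards.

Divide (15) for $\lambda_j$ by $a_{j-1}e^{-\lambda_jT_{j-1}}$. By (34), only group $j$ and the term preceding it survive in the limit. The tail in case (i) is negligible, and the final jump in case (ii) supplies the factor $z_p$. The equation therefore converges uniformly to (32), with $Y=Y_j$ and $\zeta_l=\chi_{j,l}e^{-\lambda_jt_{j,l}}$.

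Freeze all but the last $|\Lambda_j|$ unknowns in each group. By Lemma 3, the limit system has an invertible Jacobian at $(\bar t_{j,l})$. By degree, (15) has exact solutions that converge to this point as $N\to\infty$.

*Consistency with the feedback.* It remains to check that (12) produces the prescribed inputs. Consider event $l$ of group $j$, with new input $u$, other than the event at $T_p$ in case (ii). By (14), (16) and (34),

$$\frac{x_\lambda}{u}\to\begin{cases}1,&\operatorname{Re}\lambda>\sigma_j,\\ (Y_j-\zeta_{j,1}-\cdots-\zeta_{j,l-1})/\zeta_{j,l},&\lambda=\lambda_j,\\ 0,&\operatorname{Re}\lambda<\sigma_j.\end{cases}$$

If the event is not the last of its group, Lemma 3 shows that $Kx/u$ converges to a point of $\mathcal I$. If it is the last, the limit is $S_j\in\mathcal I$. For large $N$, the map $\kappa$ therefore equals $u$ near $x$.

In case (ii), (16) gives $x_\lambda(T_p)/a_p=1-e^{-\lambda\tau}$ exactly. By (31), the event at $T_p$ is consistent too, and $\kappa$ is continuous there. Moreover $x(T_p+\tau)=0$. All earlier gaps tend to infinity, so the schedule is successful for large $N$. This proves the lower bound in (13).

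In case (i), consider the tail events. By (14) and (16), $x_\lambda/u\to1$ for unstable $\lambda$ and $x_\lambda/u\to-e^\theta$ for stable $\lambda$. The convergence is uniform over the tail, since the errors are at most

$$C\sum_{m\ge1}e^{m(\theta-|\operatorname{Re}\lambda|N)}.$$

Thus $Kx/u\to S_p-e^\theta F_{p+1}$, which lies in $\mathcal I$ by (30). The tail is consistent for large $N$, and $x(t)\to0$ along it. Stopping at a late event gives a successful schedule.

In this case every gap tends to infinity with $N$, while neither $K$ nor $\varepsilon_0$ depends on $\tau$. Lemma 1 shows that the same map supports every $\tau>0$. ∎
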